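\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\T}{\overline{T}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ifr}[1]{\leq_{#1\text{-IFR}}}
\newcommand{\ifra}[1]{\leq_{#1\text{-IFRA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The possible sequences of iterated failure rate ordering relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
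\maketitle

\begin{abstract}
The $s$-IFR order compares two lifetimes in the convex transform order after each has been replaced $s-1$ times by its equilibrium distribution. Finitely many lifetimes, with finite moments and no two equal up to scale, thus generate an infinite sequence of partial orders. We prove that a sequence of partial orders arises in this way if and only if every three consecutive terms have a common linear extension. The same holds for the $s$-IFRA order. In particular, the set of steps at which one lifetime precedes another is arbitrary, and the comparison may be reversed every three steps forever, but never within fewer steps. We also show that a lifetime passes all its $s$-IFR comparisons on to the next step exactly when its mean residual life is convex. For a Gamma or Weibull distribution this means that the shape parameter is at least one. Throughout, lifetimes have a continuous positive density on an interval with left endpoint zero.
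\end{abstract}

\section{Introduction}
The convex transform order of van Zwet~\cite{vZ}, and the weaker star order, are standard ways of saying that one lifetime ages faster than another (see Kochar and Wiens~\cite{KW} or Shaked and Shanthikumar~\cite{SS}). Averous and Meste~\cite{AM} and Fagiuoli and Pellerey~\cite{FP} studied ageing through the distributions obtained by repeatedly integrating and normalizing the tail. Applying the two orders to these iterated distributions gives the $s$-IFR and $s$-IFRA orders of Nanda, Hazra, Al-Mutairi and Ghitany~\cite{NHAG}. There is then a comparison to be made at each step $s=1,2,\ldots$, and one would like to know how the outcomes are related.

In the best known examples the outcome does not depend on $s$. Arab and Oliveira~\cite{AO} proved that within the Gamma family, and within the Weibull family, the shape parameter orders the distributions in the same way at every step. Arab, Hadjikyriakou and Oliveira~\cite{AHO} found the same behaviour when comparing homogeneous and heterogeneous parallel systems, but showed that it is not a general rule. Their Proposition~5.2 gives two branched Pareto distributions that are 1-IFR ordered and not 2-IFR ordered. Their Proposition~3.1 gives an IFRA lifetime that is $s$-DFR for large $s$, which amounts to one reversal of the $s$-IFRA order relative to the exponential distribution. These are the closest results that we know. We are not aware of an earlier reversal of the $s$-IFR order, or of an attempt to describe what may happen along the whole iteration.

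We ask which sequences of outcomes are possible, and give a complete answer for any finite number of lifetimes with finite moments and regular densities. There is exactly one constraint: the orders at three consecutive steps, taken together, contain no cycle (Theorem~\ref{thm:main}). For two lifetimes, the steps at which the first precedes the second and the steps at which the second precedes the first may be any two sets at distance at least three. This contrasts with the ageing classes, since an $s$-IFR or $s$-DFR lifetime remains so at all later steps~\cite{FP,AO}. Indeed, all the lifetimes that we construct are DFR. The constraint follows from a short moment argument, and most of the work goes into showing that there is no other. For this we perturb a lognormal mixture of exponential distributions, which the iteration reproduces up to scale; such fixed points were studied by Vardi, Shepp and Logan~\cite{VSL}. The iteration acts as a shift on the coefficients of our perturbations, so a single uniform estimate controls all the steps.

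Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:nec} proves the constraint. Section~\ref{sec:pert} gives a criterion for comparing perturbations of the fixed point. Section~\ref{sec:main} proves the characterization, and shows that bounded lifetimes are subject to a further restriction. Section~\ref{sec:her} identifies the lifetimes whose $s$-IFR comparisons always persist, and applies this to the Gamma and Weibull families.

\section{Definitions and basic representations}
\label{sec:def}
Let $\cF$ be the class of nonnegative random variables $X$ with finite moments of all orders and with a density $f_X$ that is continuous and positive on an interval $(0,b_X)$, $b_X\leq\infty$, and zero elsewhere. We call them lifetimes. Two lifetimes are \emph{equivalent} if their distributions differ by a change of scale. The words increasing and decreasing are used in the weak sense, and $a_+=\max(a,0)$.

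\begin{definition}
For $X\in\cF$, $x\geq0$ and $s\geq1$, put
$$
\T_{X,1}(x)=\dP(X>x),\qquad \tmu_{X,s}=\int_0^\infty\T_{X,s}(u)\,du,\qquad
\T_{X,s+1}(x)=\frac1{\tmu_{X,s}}\int_x^\infty\T_{X,s}(u)\,du.
$$
For $X,Y\in\cF$, let $c_s=\T_{Y,s}^{-1}\circ\T_{X,s}$, which maps $[0,b_X)$ onto $[0,b_Y)$. We write $X\ifr{s}Y$ if $c_s$ is convex, and $X\ifra{s}Y$ if $c_s(x)/x$ is increasing.
\end{definition}

Both relations are partial orders on the equivalence classes, and the first implies the second~\cite{NHAG}. Each iterated tail determines the distribution of $X$, by differentiation. We recall from~\cite{AO} that, for $s\geq2$,
\begin{equation}
\label{eq:rep}
\T_{X,s}(x)=\frac{\dE(X-x)_+^{s-1}}{\dE X^{s-1}}.
\end{equation}

Convexity will be checked through two differential expressions. For a sufficiently smooth function $\Phi$, let
\begin{equation}
\label{eq:kJ}
\kappa_\Phi=\frac{\Phi\,\Phi''}{(\Phi')^2},\qquad
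J_\Phi=\frac{\Phi}{\Phi'}\,(\log\kappa_\Phi)'=1-2\kappa_\Phi+\kappa_\Phi\,\kappa_{\Phi'}.
\end{equation}
Neither changes when $\Phi$ is multiplied by a constant. If $\Phi$ is a tail with failure rate $r$, then $\kappa_\Phi=1+(1/r)'$. Thus the failure rate is decreasing (DFR) exactly when $\kappa_\Phi\geq1$. The next lemma is a form of the classical derivative test for the convex transform order.

\begin{lemma}
\label{lem:crit}
Let $\Phi$ and $\Psi$ be tails of lifetimes, twice continuously differentiable in the interior of their supports. Then $c=\Psi^{-1}\circ\Phi$ is convex if and only if $\kappa_\Phi\leq\kappa_\Psi\circ c$, and concave if and only if the reverse inequality holds.
\end{lemma}
\begin{proof}
From $c'=\Phi'/(\Psi'\circ c)$ and $\Psi\circ c=\Phi$ we get $(\log c')'=(-\Phi'/\Phi)\,(\kappa_\Psi\circ c-\kappa_\Phi)$.
\end{proof}

\section{A constraint on three consecutive orderings}
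\label{sec:nec}
Three consecutive orders turn out to respect one and the same scale invariant quantity,
$$
\gamma_s(X)=\frac{\tmu_{X,s+1}}{\tmu_{X,s}}=\frac{s}{s+1}\,\frac{\dE X^{s-1}\,\dE X^{s+1}}{(\dE X^s)^2}.
$$
The case $r=s$ below is the familiar fact that the star order compares coefficients of variation.

\begin{lemma}
\label{lem:nec}
Let $X,Y\in\cF$ be nonequivalent, let $s\geq1$, and assume that $X\ifra{r}Y$. If $r=s$ or $r=s+1$, then $\gamma_s(X)<\gamma_s(Y)$. If $r=s+2$, then $\gamma_s(X)\leq\gamma_s(Y)$.
\end{lemma}
\begin{proof}
Rescale so that $\tmu_{X,s}=\tmu_{Y,s}=1$. Then $\gamma_s(X)=\int_0^\infty\T_{X,s+1}$ and $\T_{X,s+1}(x)=1-x+o(x)$ as $x\to0$, and likewise for $Y$.

Let $r=s$. The difference $\T_{Y,s}-\T_{X,s}$ has the sign of $c_s(x)-x$ on $(0,b_X)$ and is nonnegative beyond $b_X$. So it is first nonpositive and then nonnegative. As its integral is zero, $\T_{Y,s+1}\geq\T_{X,s+1}$. If $r=s+1$, then $c_{s+1}(x)/x$ increases from the value $1$ at the origin, and again $\T_{Y,s+1}\geq\T_{X,s+1}$. These continuous tails are not identical, so in both cases integration gives $\gamma_s(X)<\gamma_s(Y)$.

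Let $r=s+2$. We have $\T_{X,s+2}(x)=1-(x-x^2/2)/\gamma_s(X)+o(x^2)$, and likewise for $Y$. With $k=\gamma_s(Y)/\gamma_s(X)$, this gives
$$
c_{s+2}(x)=kx+\tfrac12k(k-1)x^2+o(x^2).
$$
Since $c_{s+2}(x)/x$ is increasing, $k\geq1$.
\end{proof}

\section{Ordering near a fixed point of the iteration}
\label{sec:pert}
In this section $t\geq6$ is a parameter, and
$$
q=e^t,\qquad A=\tfrac53,\qquad M(x)=t+(\log x)_+,
$$
with $M(0)=t$. The letter $C$ denotes positive absolute constants, which may change from line to line.

\subsection{A lognormal mixture of exponential distributions}
Let $N$ be standard normal and put
$$
L(x)=\dE\exp\big(-xe^{\sqrt t N}\big),\qquad x\geq0.
$$
This is the tail of the product of independent exponential and lognormal variables, which is a lifetime in $\cF$. Completing the square in the Gaussian integral gives
\begin{equation}
\label{eq:Lk}
L^{(k)}(x)=(-1)^kq^{k^2/2}L(q^kx),\qquad k\geq0.
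\end{equation}
Moreover, $L(x)\geq\exp(-q^{1/2}x)$ by Jensen's inequality.

We write $J=J_L$. We need to know that $\kappa_L$ decreases, with a lower bound on the rate. The proof uses the principle that convexity of the derivative of a potential determines the sign of a third cumulant, which is familiar from the GHS inequality (see Ellis, Monroe and Newman~\cite{EMN}).

\begin{lemma}
\label{lem:J}
The function $\kappa_L$ is decreasing, $1\leq\kappa_L\leq q$, and $0<J\leq(\kappa_L-1)^2$. Moreover,
$$
J(x)\geq C^{-1}M(x)^{-11}\qquad\text{for }x\geq q^{-A}.
$$
\end{lemma}
\begin{proof}
Let $U(w)=-\frac{d}{dw}\log L(e^w)>0$. For $x=e^w$, (\ref{eq:Lk}) gives $-xL^{(k+1)}(x)/L^{(k)}(x)=U(w+kt)$. Hence
\begin{equation}
\label{eq:JU}
J(e^w)=\frac{U(w)-2U(w+t)+U(w+2t)}{U(w)}=\frac1{U(w)}\int_0^t\!\!\int_0^tU''(w+a+b)\,da\,db.
\end{equation}
We have $L(e^w)=(2\pi t)^{-1/2}\int e^{-V(v)}\,dv$, where $V(v)=(v-w)^2/(2t)+e^v$. Let $\nu$ be the probability density proportional to $e^{-V}$, with mean $\bar v$, variance $\sigma^2$ and third central moment $\tau$. Differentiation in $w$ gives
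$$
U'(w)=\frac1t-\frac{\sigma^2}{t^2},\qquad U''(w)=-\frac{\tau}{t^3}.
$$
In particular $U'\leq1/t$. Also $U(w)\leq e^{w+t/2}$ by (\ref{eq:Lk}), so $U\leq1$ on $(-\infty,-t/2]$. It follows that
\begin{equation}
\label{eq:Uup}
U(w)\leq t+w_+ .
\end{equation}

Take $(\phi_1,\phi_2,\phi_3)=(1,v-\bar v,V')$ and $(\psi_1,\psi_2,\psi_3)=(1,v-\bar v,(v-\bar v)^2)$. Integrating by parts in the last row,
$$
\det\left[\int\phi_i\psi_j\,\nu\right]=\det\begin{pmatrix}1&0&\sigma^2\\0&\sigma^2&\tau\\0&1&0\end{pmatrix}=-\tau.
$$
By the basic composition formula (Karlin~\cite{Kar}), this determinant also equals $\frac16\dE\big(\det[\phi_i(v_k)]\det[\psi_j(v_k)]\big)$, where $v_1,v_2,v_3$ are independent with density $\nu$. Therefore
\begin{equation}
\label{eq:tau}
t^3U''(w)=\frac16\,\dE\Big(V'[v_1,v_2,v_3]\prod_{i<j}(v_i-v_j)^2\Big).
\end{equation}
The divided difference $V'[v_1,v_2,v_3]$ equals $e^\xi/2$ for some $\xi$ between the smallest and the largest $v_i$. Thus $U''>0$, and $J>0$ on $(0,\infty)$ by (\ref{eq:JU}). Consequently $\kappa_L$ decreases from $\kappa_L(0)=q$. The Cauchy--Schwarz inequality gives $\kappa_L\geq1$. Since $\kappa_{L'}(x)=\kappa_L(qx)$, (\ref{eq:kJ}) gives $J\leq(\kappa_L-1)^2$ and $J(0)=(q-1)^2$.

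Now let $w\geq0$, and let $v_0$ minimize $V$. As $V'(-\log t)<0<V'(\log(1+w))$, we have $1/t\leq e^{v_0}\leq1+w$. Put $\delta=(t+w)^{-1/2}$ and $I=[v_0-\delta,v_0]$. On $I$ we have $e^v\geq1/(et)$ and $V''\leq t+w$, so $V-V(v_0)\leq1/2$. Since $V''\geq1/t$ everywhere, $\nu\geq(2\pi et)^{-1/2}$ on $I$. Restricting the expectation in (\ref{eq:tau}) to $I^3$, we get
$$
U''(w)\geq C^{-1}t^{-3}\,t^{-1}\,t^{-3/2}\,\delta^9\geq C^{-1}(t+w)^{-10},\qquad w\geq0.
$$
Finally, if $w\geq-At$ and $a,b\in[t-1,t]$, then $w+a+b\geq t/3-2\geq0$ and $t+w+a+b\leq3(t+w_+)$. Keeping only these $a$ and $b$ in (\ref{eq:JU}), and using (\ref{eq:Uup}), proves the lower bound.
\end{proof}

\subsection{First order effect of a perturbation}
Fix an integer $m\geq2$ and distinct numbers $\theta_1,\ldots,\theta_m\in[\frac14,\frac13]$. Let
$$
\cI=\mathbb{Z}\cup\bigcup_{l=1}^m(\mathbb{Z}-\theta_l),\qquad
d_n=\begin{cases}0,&n\in\mathbb{Z},\\ 1/3,&n\in\cI\setminus\mathbb{Z}.\end{cases}
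$$
For $n\in\cI$, put
$$
E_n(x)=\exp(-q^{A-n}x),\qquad B_n=q^{-n^2/2}E_n.
$$

\begin{definition}
The class $\cG$ consists of the series $G=\sum_{n\in\cI}g_n\,q^{-d_n}B_n$ with real coefficients $|g_n|\leq m$. Such a series is of \emph{type I} if
$$
g_{-2},\,g_{-1},\,g_0\geq1\qquad\text{and}\qquad g_{-\theta_l}\geq0\ \text{ for every }l.
$$
It is of \emph{type II} if $g_{-\theta_l}=-1$ for some $l$.
\end{definition}

These series and their termwise derivatives converge uniformly on $[0,\infty)$. We will see that a small perturbation of type I moves a tail upwards in the convex transform order, while one of type II does not even do so in the star order. The essential point is that only finitely many coefficients enter the definition of the types. The others remain available for other steps of the iteration.

Define the linear operators
$$
\rho_kG=\frac{G^{(k)}}{L^{(k)}},\qquad
\cD G=\rho_2G-2\rho_1G+\rho_0G+J\,\big(G(0)-\rho_0G\big),\qquad
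\cH G=\frac{G(0)L-G}{L'}.
$$
As the proof of Proposition~\ref{prop:pert} will show, $\cH G$ is the first variation of a quantile, and $\cD G$ is the first variation of $\log\kappa$ at that quantile. We measure the size of $\cD G$ with the positive functions
$$
W_n=\rho_2B_n+q^{-n^2/2}J\,(1-E_n).
$$
By (\ref{eq:Lk}),
\begin{equation}
\label{eq:rho}
\rho_kB_n(x)=q^{kA-(n+k)^2/2}\,\frac{E_n(x)}{L(q^kx)}.
\end{equation}
If $x\leq q^{-A}$, then $W_0\geq\rho_2B_0\geq q^{4/3}/e\geq1$. If $x\geq q^{-A}$, then $W_0\geq J/2$. So Lemma~\ref{lem:J} gives
\begin{equation}
\label{eq:W0}
M^{-11}\leq CW_0\quad\text{and}\quad J\leq q^2W_0\qquad\text{on }[0,\infty).
\end{equation}

\begin{lemma}
\label{lem:size}
Let $0\leq k\leq3$ and $\beta_n=t^{12}e^{3|n|}q^{A^2/2-An}$. Then $0<\rho_kB_n\leq C\beta_nM^{-11}$ for all $n\in\cI$. Moreover, there is a constant $K$, depending only on $q$ and $\cI$, such that $|\rho_kG|\leq KM^{-11}$ for all $G\in\cG$.
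\end{lemma}
\begin{proof}
Put $a=(n+k-A)_+$. On the event $\{at+1\leq-\sqrt tN\leq at+2\}$ we have $q^ke^{\sqrt tN}\leq q^{A-n}/2$. Bounding the probability of this event by the minimum of the density,
$$
L(q^kx)\geq C^{-1}t^{-1/2}e^{-2a}q^{-a^2/2}E_n(x)^{1/2}.
$$
Also $M(x)\leq t(1+|n-A|)+(\log(q^{A-n}x))_+$, so $M^{11}E_n^{1/2}\leq Ct^{11}e^{|n|}$. By (\ref{eq:rho}),
$$
M^{11}\rho_kB_n\leq Ct^{12}e^{3|n|}\,q^{kA-(n+k)^2/2+a^2/2}.
$$
Since $a^2\leq(n+k-A)^2$, the exponent of $q$ is at most $A^2/2-An$, which proves the first claim. The last displayed bound is summable over $\cI$: as $n\to+\infty$ because $q^A>e^3$, and as $n\to-\infty$ because then $a=0$. This proves the second claim.
\end{proof}

In the next two lemmas $m$ and the $\theta_l$ are fixed and $q\to\infty$. All estimates are uniform in the coefficients.

\begin{lemma}
\label{lem:I}
If $q$ is large enough, then $\cD G\geq W_0/4$ on $[0,\infty)$ for every $G$ of type I.
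\end{lemma}
\begin{proof}
We estimate $\cD B_n$ according to the sign of $n$.

\smallskip\noindent\textit{Case 1} ($n\leq0$). By (\ref{eq:rho}), for $k=0,1$,
$$
\frac{\rho_kB_n}{\rho_{k+1}B_n}=q^{n+k+1/2-A}\,\frac{L(q^{k+1}x)}{L(q^kx)}\leq q^{-1/6}\leq\frac14.
$$
Hence $\rho_2B_n-2\rho_1B_n+\rho_0B_n$ lies between $\frac12\rho_2B_n$ and $\rho_2B_n$. Next, $1\geq L(x)\geq\exp(-q^{1/2}x)\geq E_n(x)^{1/2}$, so
$$
\tfrac12(1-E_n)\leq1-E_n^{1/2}\leq1-E_n/L\leq1-E_n.
$$
As $B_n(0)-\rho_0B_n=q^{-n^2/2}(1-E_n/L)$, we conclude that
\begin{equation}
\label{eq:two}
\tfrac12W_n\leq\cD B_n\leq W_n,\qquad n\leq0.
\end{equation}
If $n<p$, then $E_n\leq E_p$ and $1-E_n\leq q^{p-n}(1-E_p)$. Comparing the two terms of $W_n$ with those of $W_p$ gives
$$
W_n\leq q^{((p+2)^2-(n+2)^2)/2}\,W_p.
$$
We use this with $p=-2$ and with $p=-1$:
\begin{equation}
\label{eq:neg}
\sum_{n<-2}W_n=o(1)\,W_{-2},\qquad
q^{-1/3}W_{-1-\theta_l}\leq q^{\theta_l-\theta_l^2/2-1/3}\,W_{-1}\leq q^{-1/18}\,W_{-1}.
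\end{equation}

\smallskip\noindent\textit{Case 2} ($n>0$). We claim that $|\cD B_n|\leq C\beta_nW_0$. For the first three terms of $\cD B_n$ this follows from Lemma~\ref{lem:size} and (\ref{eq:W0}). In the last term, both $B_n(0)=\rho_0B_n(0)$ and $\rho_0B_n(x)$ lie in $[0,C\beta_n]$. This suffices if $x\geq q^{-A}$, because there $J\leq2W_0$. If $x\leq q^{-A}$, then $E_n$ and $L$ lie between $E_0\geq1/e$ and $1$, so
$$
J\,|B_n(0)-\rho_0B_n|=B_n(0)\,J\,|1-E_n/L|\leq e\,B_n(0)\,J\,(1-E_0)\leq C\beta_nW_0.
$$
This proves the claim. The exponent $A^2/2-An-d_n$ equals $-5/18$ at $n=1$, is at most $-1/18$ at $n=1-\theta_l$, and decreases by $A$ when $n$ increases by one. Hence
\begin{equation}
\label{eq:pos}
\sum_{n>0}q^{-d_n}|\cD B_n|\leq Cm\,t^{12}q^{-1/18}\,W_0=o(1)\,W_0.
\end{equation}

\smallskip
We now add up the terms of $\cD G$. By (\ref{eq:two}), the indices $-2,-1,0$ contribute at least $\frac12(W_{-2}+W_{-1}+W_0)$, and the indices $-\theta_l$ contribute a nonnegative amount. All the other indices are covered by (\ref{eq:neg}) and (\ref{eq:pos}). Thus $\cD G\geq(\frac12-o(1))(W_{-2}+W_{-1}+W_0)$, uniformly in $x$.
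\end{proof}

\begin{lemma}
\label{lem:II}
If $q$ is large enough, then for every $G$ of type II there is $y\in(0,\frac12)$ such that $\cH G(2y)-2\,\cH G(y)\leq-1/q$.
\end{lemma}
\begin{proof}
Let $\theta=\theta_l$ satisfy $g_{-\theta}=-1$. Take $y=q^{-A-\theta}$ and write $\Delta f=f(2y)-2f(y)$. By (\ref{eq:Lk}),
$$
q^{1/2}\,\cH G=\sum_ng_n\,q^{-d_n-n^2/2}\,h_n,\qquad h_n(x)=\frac{(E_n(x)-1)+(1-L(x))}{L(qx)}.
$$
We have $\Delta(E_n-1)=(1-E_n(y))^2$ and $|\Delta(1-L)|\leq L''(0)y^2=q^2y^2$. On $[0,2y]$,
$$
\frac1{L(qx)}=1+O(q^{3/2}y),\qquad 1-L(x)=O(q^{1/2}y),\qquad 1-E_n(x)=O\big(q^{-(n+\theta)_+}\big).
$$
Since $q^{3/2}y=q^{-1/6-\theta}$, it follows that, uniformly in $n$,
$$
\Delta h_n=(1-E_n(y))^2+O\big(q^{-1/6-\theta-(n+\theta)_+}\big)+O\big(q^{-4/3-2\theta}\big).
$$
In particular $\Delta h_{-\theta}\to(1-1/e)^2$. For every $n$, the inequality between the arithmetic and geometric means gives
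$$
|\Delta h_n|\leq C\big(q^{-2(n+\theta)_+}+q^{-1/3-2\theta}\big).
$$

The function $f(n)=n^2/2+2(n+\theta)_+$ has its unique minimum, $\theta^2/2$, at $n=-\theta$. On the integers it is at least $\min(1/2,2\theta)=1/2>1/3+\theta^2/2$. So $d_n+f(n)>1/3+\theta^2/2$ for every $n\in\cI\setminus\{-\theta\}$. By dominated convergence, and because $2\theta>\theta^2/2$,
$$
\sum_{n\neq-\theta}q^{-d_n-n^2/2}|\Delta h_n|\leq C\sum_{n\neq-\theta}q^{-d_n-f(n)}+Cq^{-1/3-2\theta}\sum_nq^{-n^2/2}=o\big(q^{-1/3-\theta^2/2}\big).
$$
Therefore $\Delta\cH G=-\big((1-1/e)^2+o(1)\big)\,q^{-5/6-\theta^2/2}$. As $5/6+\theta^2/2<1$, the lemma follows.
\end{proof}

\subsection{A comparison criterion}
From now on $q$ is fixed, large enough for Lemmas~\ref{lem:I} and~\ref{lem:II}. We pass from first order estimates to exact comparisons.

\begin{proposition}
\label{prop:pert}
There is $\varepsilon_0>0$ such that the following hold whenever $0<\varepsilon\leq\varepsilon_0$ and $G_0,G_1\in\cG$.
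\begin{itemize}
\item[a)] For $i=0,1$, the function $L+\varepsilon G_i$ is a positive multiple of the tail of a DFR lifetime $Z_i\in\cF$.
\item[b)] If $G_1-G_0$ is of type I, then $Z_0\ifr{1}Z_1$.
\item[c)] If $G_1-G_0$ is of type II, then $Z_0\ifra{1}Z_1$ does not hold.
\end{itemize}
\end{proposition}
\begin{proof}
Put $G=G_1-G_0$ and $\Phi_\lambda=L+\varepsilon(G_0+\lambda G)$ for $\lambda\in[0,1]$. The implied constants below may depend on $q$ and $\cI$, but not on $G_0$, $G_1$, $\lambda$, $x$ or $\varepsilon$. Since $\cG$ is convex, Lemma~\ref{lem:size} gives
\begin{equation}
\label{eq:close}
\Phi_\lambda^{(k)}=L^{(k)}\big(1+O(\varepsilon M^{-11})\big),\qquad 0\leq k\leq3.
\end{equation}
So, for small $\varepsilon$, we have $0<\Phi_\lambda\leq2L$ and $\Phi_\lambda'<0$, and $\Phi_\lambda/\Phi_\lambda(0)$ is the tail of a lifetime in $\cF$. As $\kappa_L$ and $\kappa_{L'}$ are bounded, (\ref{eq:kJ}) and (\ref{eq:close}) yield
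\begin{equation}
\label{eq:close2}
\kappa_{\Phi_\lambda}=\kappa_L+O(\varepsilon M^{-11}),\qquad J_{\Phi_\lambda}=J+O(\varepsilon M^{-11}).
\end{equation}
By Lemma~\ref{lem:J}, $\kappa_L-1\geq C^{-1}M^{-11/2}$ for $x\geq q^{-A}$. This extends to smaller $x$, because there $M$ is constant and $\kappa_L$ decreases. Hence $\kappa_{\Phi_\lambda}>1$ for small $\varepsilon$, which proves a).

Now let $G$ be of either type. Given $x>0$, define $x_\lambda$ by
$$
\frac{\Phi_\lambda(x_\lambda)}{\Phi_\lambda(0)}=\frac{\Phi_0(x)}{\Phi_0(0)}.
$$
Thus $x_0=x$ and $x_1=c(x)$, where $c=\T_{Z_1,1}^{-1}\circ\T_{Z_0,1}$. Implicit differentiation gives
\begin{equation}
\label{eq:flow}
\frac{dx_\lambda}{d\lambda}=\varepsilon\,\frac{\Phi_\lambda}{\Phi_\lambda'}\left(\frac{G(0)}{\Phi_\lambda(0)}-\frac{G}{\Phi_\lambda}\right),
\end{equation}
where functions without an argument are evaluated at $x_\lambda$. With the same convention, (\ref{eq:kJ}), (\ref{eq:close}) and (\ref{eq:close2}) give
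\begin{align*}
\frac1\varepsilon\,\frac{d}{d\lambda}\log\kappa_{\Phi_\lambda}(x_\lambda)
&=\frac{G''}{\Phi_\lambda''}-2\,\frac{G'}{\Phi_\lambda'}+\frac{G}{\Phi_\lambda}
+J_{\Phi_\lambda}\left(\frac{G(0)}{\Phi_\lambda(0)}-\frac{G}{\Phi_\lambda}\right)\\
&=\cD G+O\big(\varepsilon(M^{-11}+J)\big).
\end{align*}
By (\ref{eq:W0}), the error is $O(\varepsilon W_0)$. If $G$ is of type I and $\varepsilon_0$ is small enough, Lemma~\ref{lem:I} shows that the derivative is positive for all $x$ and $\lambda$. Hence $\kappa_{\Phi_1}(c(x))>\kappa_{\Phi_0}(x)$, and $c$ is convex by Lemma~\ref{lem:crit}. This proves b).

For $x\leq1$, (\ref{eq:close}) gives $L(x_\lambda)=L(x)(1+O(\varepsilon))$, so $x_\lambda=x+O(\varepsilon)$. The functions $\cH G$, $G\in\cG$, have uniformly bounded derivatives on $[0,2]$. Integrating (\ref{eq:flow}) therefore gives
$$
c(x)=x+\varepsilon\,\cH G(x)+O(\varepsilon^2),\qquad 0<x\leq1.
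$$
If $G$ is of type II, Lemma~\ref{lem:II} provides $y$ with $c(2y)-2c(y)\leq-\varepsilon/q+O(\varepsilon^2)$. This is negative if $\varepsilon_0$ is small enough, and then $c(x)/x$ is not increasing. This proves c).
\end{proof}

\section{Sequences of iterated orderings}
\label{sec:main}
A linear extension of a partial order is a total order containing it. Several partial orders on a finite set have a common linear extension exactly when the union of their strict relations contains no cycle. We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $m\geq2$, and let $\preceq_1,\preceq_2,\ldots$ be partial orders on $\{1,\ldots,m\}$. The following are equivalent.
\begin{itemize}
\item[a)] There are $X_1,\ldots,X_m\in\cF$ such that, for all $i$, $j$ and $s$, we have $X_i\ifr{s}X_j$ if and only if $i\preceq_sj$.
\item[b)] There are $X_1,\ldots,X_m\in\cF$ such that, for all $i$, $j$ and $s$, we have $X_i\ifra{s}X_j$ if and only if $i\preceq_sj$.
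\item[c)] For every $s\geq1$, the orders $\preceq_s$, $\preceq_{s+1}$ and $\preceq_{s+2}$ have a common linear extension.
\end{itemize}
When c) holds, there is one family of DFR lifetimes that satisfies both a) and b).
\end{theorem}
\begin{proof}
Assume a) or b). In either case $i\preceq_rj$ implies $X_i\ifra{r}X_j$. No two of the $X_i$ are equivalent, because $\preceq_1$ is antisymmetric. Arrange the indices by increasing value of $\gamma_s(X_i)$, breaking ties according to a linear extension of $\preceq_{s+2}$. By Lemma~\ref{lem:nec}, this total order contains $\preceq_s$, $\preceq_{s+1}$ and $\preceq_{s+2}$. So c) holds.

Assume c). For each $i$, define coefficients $g^i_n$, $n\in\cI$, as follows.
\begin{itemize}
\item For each integer $p\geq-2$, choose a common linear extension of the orders $\preceq_s$ with $s\geq1$ and $p+1\leq s\leq p+3$. Let $g^i_p\in\{1,\ldots,m\}$ be the rank of $i$ in it, counted from the bottom.
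\item For $s\geq1$ and $1\leq l\leq m$, let $g^i_{s-1-\theta_l}$ be $1$ if $l\preceq_si$, and $0$ otherwise.
\item Let all the remaining coefficients be $0$.
\end{itemize}
For $s\geq1$ put
$$
G_{i,s}=\sum_{n\in\cI}g^i_{n+s-1}\,q^{-d_n}B_n.
$$
These series and their differences belong to $\cG$. Let $X_i$ be the DFR lifetime whose tail is proportional to $L+\varepsilon_0G_{i,1}$, as given by Proposition~\ref{prop:pert}.

To find the iterated tails, consider the operator $\cR f(x)=q^{-1/2}\int_{qx}^\infty f(u)\,du$. By (\ref{eq:Lk}) and direct integration,
$$
\cR L=L,\qquad \cR B_n=q^{-A}B_{n-1}.
$$
The series may be integrated term by term, and $d_{n-1}=d_n$. By induction, $\T_{X_i,s}(q^{s-1}x)$ is a positive multiple of
$$
L(x)+\varepsilon_s\,G_{i,s}(x),\qquad\text{where }\varepsilon_s=\varepsilon_0\,q^{-A(s-1)}\leq\varepsilon_0.
$$
The orders do not depend on scale, so Proposition~\ref{prop:pert} applies to the comparison of $X_i$ and $X_j$ at step $s$. Let $i\neq j$ and $G=G_{j,s}-G_{i,s}$.

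Suppose that $i\preceq_sj$. The linear extensions chosen for $p=s-3$, $s-2$ and $s-1$ all contain $\preceq_s$. So the coefficients of $G$ at $-2$, $-1$ and $0$ are at least $1$. Its coefficients at the points $-\theta_l$ are nonnegative, by transitivity of $\preceq_s$. Thus $G$ is of type I, and $X_i\ifr{s}X_j$.

Suppose that $i\not\preceq_sj$. Then the coefficient of $G$ at $-\theta_i$ is $0-1=-1$. Thus $G$ is of type II, and $X_i\ifra{s}X_j$ fails.

Since the $s$-IFR order implies the $s$-IFRA order, both a) and b) hold.
\end{proof}

The case $m=2$ reads as follows.

\begin{corollary}
\label{cor:two}
Let $S$ and $S'$ be sets of positive integers. There are nonequivalent $X,Y\in\cF$ with
$$
\{s:X\ifr{s}Y\}=S\qquad\text{and}\qquad\{s:Y\ifr{s}X\}=S'
$$
if and only if $|s-s'|\geq3$ for all $s\in S$ and $s'\in S'$. The same is true for the $s$-IFRA order.
\end{corollary}

\begin{remark}
Taking $S'$ empty shows that $S$ is arbitrary. For instance, $X\ifr{s}Y$ may hold exactly when $s$ is prime. It may also hold at every step but one, so no $s$-IFR order is implied by all the others together. Taking $S=\{1,7,13,\ldots\}$ and $S'=\{4,10,16,\ldots\}$ gives two DFR lifetimes that exchange places every three steps.
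\end{remark}

The lifetimes that we constructed are unbounded. This cannot be avoided in general, since reversals between bounded lifetimes must be sparse. The end of the following proof is the usual complex-analytic argument for the M\"untz--Sz\'asz theorem~\cite[Chapter~15]{Rud}.

\begin{proposition}
Let $X,Y\in\cF$ be bounded and nonequivalent, and let $s_1<s_2<\cdots$. If $X\ifra{s_k}Y$ for odd $k$ and $Y\ifra{s_k}X$ for even $k$, then $\sum_k1/s_k<\infty$.
\end{proposition}
\begin{proof}
Rescale so that $b_X=b_Y=1$, and put $R(p)=\dE Y^p/\dE X^p$. If $X\ifra{s}Y$, then $c_s(x)/x$ increases to $1$. So $\T_{Y,s}\leq\T_{X,s}$, and the two tails are not identical. By (\ref{eq:rep}), or directly when $s=1$,
$$
\int_0^1x^{j-1}\,\T_{X,s}(x)\,dx=\frac{(j-1)!\,(s-1)!}{(s+j-1)!}\,\frac{\dE X^{s+j-1}}{\dE X^{s-1}},\qquad j\geq1.
$$
Hence $R(p)<R(s-1)$ for all integers $p\geq s$. The reverse inequality holds if $Y\ifra{s}X$.

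In the sequence $R(s_k-1)$, each term of odd index is therefore above all later terms, and each term of even index is below all later terms. So some number $R_*$ lies strictly below all the former and strictly above all the latter. The function $p\mapsto\dE Y^p-R_*\dE X^p$ then has a zero $p_k$ in each interval $(s_k-1,s_{k+1}-1)$. This function is bounded, analytic and not identically zero on $\{\operatorname{Re}p>0\}$. Its zeros thus satisfy the Blaschke condition $\sum_kp_k/(1+p_k^2)<\infty$. As $p_k\to\infty$ and $p_k<s_{k+1}$, the result follows.
\end{proof}

\section{Hereditary comparisons and an application}
\label{sec:her}
In view of Theorem~\ref{thm:main}, the agreement between steps found in~\cite{AO} must come from a special property of the distributions compared. We now identify a property of a single lifetime that guarantees it, whatever the other lifetime is.

\begin{definition}
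A lifetime $Y\in\cF$ is \emph{hereditary} if, for all $X\in\cF$ and $s\geq1$,
$$
X\ifr{s}Y\ \Rightarrow\ X\ifr{(s+1)}Y\qquad\text{and}\qquad Y\ifr{s}X\ \Rightarrow\ Y\ifr{(s+1)}X.
$$
\end{definition}

The exponential distribution is known to be hereditary (see Lemma~3.1 and Corollary~5.1 in~\cite{AHO}). Let $r_{X,s}$ and $\mu_{X,s}=1/r_{X,s+1}$ be the failure rate and the mean residual life of the tail $\T_{X,s}$. Write $\kappa_{X,s}$ for $\kappa_{\T_{X,s}}$. It is defined on $(0,b_X)$ for $s\geq2$, and also for $s=1$ if $f_X$ is continuously differentiable there. We have
\begin{equation}
\label{eq:mrl}
\kappa_{X,s+1}=r_{X,s}\,\mu_{X,s}=1+\mu_{X,s}'.
\end{equation}
Part a) of the next lemma restates the known fact that the convex transform order implies the DMRL and NBUE orders~\cite{KW}.

\begin{lemma}
\label{lem:her}
Let $X,Y\in\cF$ and $s\geq1$.
\begin{itemize}
\item[a)] If $X\ifr{s}Y$, then $\kappa_{X,s+1}\leq\kappa_{Y,s+1}\circ c_s$ and $c_s\leq c_{s+1}$. If $Y\ifr{s}X$, both inequalities are reversed.
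\item[b)] If $\kappa_{Y,s}$ is defined and increasing, then $\kappa_{Y,s+1}$ is increasing.
\end{itemize}
\end{lemma}
\begin{proof}
a) If $c_s$ is convex, a change of variable gives
$$
\mu_{Y,s}(c_s(x))=\frac1{\T_{X,s}(x)}\int_x^{b_X}\T_{X,s}(u)\,c_s'(u)\,du\geq c_s'(x)\,\mu_{X,s}(x).
$$
Multiplying by $r_{Y,s}(c_s(x))=r_{X,s}(x)/c_s'(x)$ proves the first inequality. The display also says that $c_s'\cdot(r_{Y,s+1}\circ c_s)\leq r_{X,s+1}$. Integrating from $0$ gives $\T_{Y,s+1}\circ c_s\geq\T_{X,s+1}$, which is the second inequality. If $c_s$ is concave, every step is reversed.

b) For $0<a<b_Y$, let $Z$ be distributed as $Y-a$ given $Y>a$. For every $j$ we have $\T_{Z,j}(x)=\T_{Y,j}(a+x)/\T_{Y,j}(a)$, so $\kappa_{Z,j}(x)=\kappa_{Y,j}(a+x)$ for $j=s,s+1$. The map $c=\T_{Z,s}^{-1}\circ\T_{Y,s}$ satisfies
$$
\T_{Y,s}(a+c(x))=\T_{Y,s}(a)\,\T_{Y,s}(x).
$$
Hence $a+c(x)>x$, and $Y\ifr{s}Z$ by Lemma~\ref{lem:crit}. Part a) now gives $\kappa_{Y,s+1}(x)\leq\kappa_{Y,s+1}(a+c(x))$. As $a$ varies, $a+c(x)$ takes every value in $(x,b_Y)$.
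\end{proof}

\begin{theorem}
\label{thm:her}
For $Y\in\cF$, the following are equivalent.
\begin{itemize}
\item[a)] The mean residual life $\dE(Y-x\mid Y>x)$ is convex on $(0,b_Y)$.
\item[b)] $Y$ is hereditary.
\item[c)] For every $X\in\cF$, $X\ifr{1}Y$ implies $X\ifr{2}Y$.
\end{itemize}
\end{theorem}
\begin{proof}
By (\ref{eq:mrl}), a) says that $\kappa_{Y,2}$ is increasing. In that case $\kappa_{Y,s+1}$ is increasing for every $s\geq1$, by Lemma~\ref{lem:her}. If $X\ifr{s}Y$, the same lemma gives
$$
\kappa_{X,s+1}\leq\kappa_{Y,s+1}\circ c_s\leq\kappa_{Y,s+1}\circ c_{s+1},
$$
so $c_{s+1}$ is convex by Lemma~\ref{lem:crit}. If $Y\ifr{s}X$, both inequalities are reversed and $c_{s+1}$ is concave. Thus a) implies b), and b) clearly implies c).

Assume c), and let $0<y_1<y_2<b_Y$. For $\beta>0$, put $\varphi(y)=y+\beta\int_0^y(y_1-u)_+\,du$ and $X=\varphi(Y)$. Then $X\in\cF$, and $X\ifr{1}Y$ because $\varphi$ is concave. Since $\varphi'=1$ on $[y_1,\infty)$,
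$$
\kappa_{X,2}(\varphi(y_1))=\kappa_{Y,2}(y_1),\qquad \T_{X,2}(\varphi(y_1))=\frac{\dE Y}{\dE X}\,\T_{Y,2}(y_1).
$$
As $\beta$ varies, $\dE Y/\dE X$ takes every value in $(0,1)$. So we may choose $\beta$ with $c_2(\varphi(y_1))=y_2$. By c) and Lemma~\ref{lem:crit}, $\kappa_{Y,2}(y_1)\leq\kappa_{Y,2}(y_2)$. This proves a).
\end{proof}

\begin{corollary}
A Gamma or Weibull lifetime with shape parameter $\alpha$ is hereditary if and only if $\alpha\geq1$.
\end{corollary}
\begin{proof}
Take the scale parameter equal to $1$. Then $1/r_{Y,1}(x)$ equals
$$
\int_0^\infty(1+u/x)^{\alpha-1}e^{-u}\,du\quad\text{(Gamma)},\qquad\quad x^{1-\alpha}/\alpha\quad\text{(Weibull)}.
$$
If $\alpha\geq1$, both functions are convex, the first because $\log(1+u/x)$ is convex in $x$. So $\kappa_{Y,1}=1+(1/r_{Y,1})'$ is increasing, and so is $\kappa_{Y,2}$ by Lemma~\ref{lem:her}. If $\alpha<1$, then $\kappa_{Y,2}=r_{Y,1}\,\mu_{Y,1}$ tends to $+\infty$ at the origin, so it is not increasing. The conclusion follows from (\ref{eq:mrl}) and Theorem~\ref{thm:her}.
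\end{proof}

Thus a 1-IFR comparison, in either direction, between any lifetime in $\cF$ and a Gamma or Weibull lifetime with $\alpha\geq1$ holds at every step. In particular, the comparisons of~\cite{AO} in which at least one shape parameter is $1$ or more follow from the case $s=1$.

\end{document}
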